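# Observed information as conditional precision in semi-parametric models

Claude

*Autonomous unpublished manuscript*

We ask which of the many consistent standard errors of an efficient estimator should be used. We consider a real parameter in a model with a smooth least favourable surface, and average probabilities over a shrinking neighbourhood of the true distribution. An estimator of the efficient information with a specified influence function is shown to give an information bound that holds conditionally on the data, with error $o(n^{-1/2})$. For point estimators whose efficient linear expansion has remainder $o(n^{-3/4})$, it is the only choice, to this order, that gives conditionally exact two-sided Wald intervals, and its inverse is the best predictor of the squared error. Under regularity conditions the observed profile information is such an estimator in Cox's model with right-censored or current status data, and in penalized binary regression.

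*Keywords:* conditional inference; least favourable submodel; profile likelihood; standard errors; statistical curvature

## 1. Introduction

Let $\mathbf X=(X_1,\ldots,X_n)$ be a sample from a distribution indexed by a real parameter $\theta$ and an infinite-dimensional nuisance parameter $\eta$. Write

$$\mathbb M_n(\theta)=\sup_\eta\frac1n\sum_{i=1}^n\log\operatorname{lik}(\theta,\eta)(X_i)$$

for the profile log-likelihood, and $\hat\theta$ for its point of maximum. Murphy and van der Vaart (1999) gave conditions under which second differences of $\mathbb M_n$ are consistent for the efficient information $\tilde I_0$. We use the symmetric form of their 'observed profile information',

$$\hat J_n(h)=-\frac{\mathbb M_n(\hat\theta+h)-2\mathbb M_n(\hat\theta)+\mathbb M_n(\hat\theta-h)}{h^2}.\tag{1.1}$$

This estimator has several competitors. One may substitute estimates in a formula for $\tilde I_0$, average the squares of estimated efficient scores, or use a sandwich formula. Consistency does not distinguish between them.

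In parametric models there is a reason to prefer the observed information. Following Fisher (1934), Efron and Hinkley (1978) argued that it measures the precision of the estimator in the sample at hand, in the sense of the variance given an ancillary statistic. See also Cox (1980) and Skovgaard (1985). Lindsay and Li (1997) showed that its inverse is the best predictor of the realized squared error, to second order, within a class of smooth estimators. We know of no counterpart of these results for infinite-dimensional nuisance parameters.

The difficulty is that the results concern terms of order $n^{-1/2}$ in the information, whereas the estimator of $\eta$ may converge much more slowly than this. The quadratic expansion of Murphy and van der Vaart (2000) does not reach these terms. Cheng and Kosorok (2008a; 2008b) bound its remainder, and Yang *et al.* (2015) study remainders in the Bernstein–von Mises theorem. These bounds do not identify the term of order $n^{-1/2}$. For current status data, the expansion of Cheng and Kosorok (2008b) gives at best an error $O_P(n^{-1/3})$ in (1.1).

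The purpose of this paper is to supply an optimality theory. Let $\ddot\ell_0$ be the second derivative of the log-likelihood along a least favourable curve. Roughly speaking, we call an estimator $J_n$ of the efficient information *canonical* if it is regular and its influence function is $-\ddot\ell_0$ plus a score and a constant. Let $\mathrm P$ denote probability averaged over a shrinking, finite-dimensional neighbourhood of the truth, and put $\Gamma(x)=2\Phi(x)-1$. Under smoothness conditions we show that every confidence set $C_n$, of Lebesgue measure $|C_n|$, satisfies

$$\mathrm P(\theta\in C_n\mid\mathbf X)\le\Gamma\big(\tfrac12\sqrt{nJ_n}\,|C_n|\big)+o(n^{-1/2}).\tag{1.2}$$

Equality holds for intervals centred at any efficient estimator whose linear expansion has remainder $o(n^{-3/4})$. For such an estimator there are three consequences.

- The Wald interval based on $J_n$ has the right coverage on every event of non-vanishing probability, up to $o(n^{-1/2})$. Any standard error with this property is equivalent to it.
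- No conditionally valid confidence set is shorter, sample by sample, up to $o(n^{-1})$ in mean.
- Among all statistics, $1/J_n$ is the best predictor of the squared error, to second order.

In a curved model an *efficient* estimator of $\tilde I_0$ is not canonical. Thus estimating the asymptotic variance as well as possible gives the wrong standard error.

The following heuristic is a guide to the proof. Suppose we were told that the truth lies on a curve that is least favourable at each of its points. The precision given the data would then be the observed information along this curve, which depends on the unknown $\eta$. However, it differs from a canonical statistic only by an average of scores, and scores integrate to zero against the likelihood. What matters is the part of $\ddot\ell_0$ that is orthogonal to all scores. An efficient estimator of $\tilde I_0$ discards this part, and the profile likelihood retains it.

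We prove that (1.1) is canonical, for all steps $0<h\le n^{-1/3}$, in three models discussed by Murphy and van der Vaart (1999). Two of them have a nuisance parameter that is not estimable at $\sqrt n$-rate. The condition on the point estimator is verified for Cox's partial likelihood estimator, and for penalized estimators with a penalty of order at least 2 and a suitable smoothing parameter. We do not prove it for the unsmoothed maximum likelihood estimator with current status data; there the bound is attained by a penalized estimator. Our optimality statements are local averages, and we show that this cannot be avoided when arbitrary events are allowed.

Several ingredients are classical. Conditioning on arbitrary events goes back to Buehler (1959), and its link with posterior distributions to Pierce (1973) and Robinson (1979). Averaged expansions of coverage are used by Woodroofe (1986), and our one-dimensional expansion is of the type given by Johnson (1970). Curves that are least favourable at every point occur in Cox and Reid (1987) and van der Laan and Gruber (2016). That profiling estimates a least favourable curve is the idea of Severini and Wong (1992).

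Section 2 contains the bound and its consequences. Section 3 gives a criterion for (1.1) to be canonical, and Sections 4–6 treat the examples. We write $\mathbb P_n$ for the empirical distribution, $Pf$ for $\int f\,\mathrm dP$, and $\lesssim$ for inequality up to a constant.

## 2. Main result

Fix a distribution $P_0$ in the model with $\tilde I_0>0$. Any further Euclidean parameters are absorbed in $\eta$.

A *least favourable surface* is a family $P_{t,s}$ in the model, indexed by a neighbourhood of the origin in $\mathbb R\times\mathbb R^d$, with the following properties. We have $P_{0,0}=P_0$, and the parameter of interest at $P_{t,s}$ is $\theta=\theta_0+t$. The function $\ell_{t,s}=\log\mathrm dP_{t,s}/\mathrm dP_0$ has continuous partial derivatives of orders 1 to 4, bounded by a function $H$ with $\sup_{t,s}P_{t,s}H^p<\infty$ for every $p$. Finally,

$$|\dot\ell_{t,s}-\tilde\ell_{t,s}|\le(t^2+\|s\|)H.\tag{2.1}$$

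Here dots denote derivatives in $t$, and $\tilde\ell_{t,s}$ is the efficient score of the full model at $P_{t,s}$, with variance $\tilde I_{t,s}$. A subscript 0 refers to the origin, and $\nabla\ell_{t,s}$ is the gradient in $(t,s)$.

A smooth submodel that is least favourable only at $P_0$ would give $|t|$ in (2.1) in place of $t^2$. In the examples the square is obtained by bending the submodel.

We average over the surface by setting

$$t=n^{-1/4}(\log n)^2G_0,\qquad s=n^{-1/2}(\log n)^2(G_1,\ldots,G_d),\tag{2.2}$$

where the $G_i$ are independent standard normal variables conditioned on $|G_i|\le\log n$. Given $(t,s)$, the sample is drawn from $P_{t,s}$. The symbols $\mathrm P$ and $\mathrm E$ refer to the joint law.

Events have *overwhelming probability* if their complements have probability $O(n^{-p})$ for every $p$. We use two order symbols.

- $R_n=\tilde O(a_n)$ means that $|R_n|\le n^\epsilon a_n$ with overwhelming probability, for every $\epsilon>0$.
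- $R_n=o_*(a_n)$ means that $|R_n|\le\epsilon_na_n$ with overwhelming probability, for some numbers $\epsilon_n\to0$.

Suppose that $a_n$ is a power of $n$ and that each moment of $R_n$ grows at most polynomially. By the Cauchy–Schwarz and Markov inequalities, $R_n=o_*(a_n)$ then implies

$$\mathrm E(|R_n|\mid\mathbf X)=o_*(a_n),\qquad \mathrm E|R_n|^p=o(a_n^p).\tag{2.3}$$

So that this applies, point estimators are truncated to $[-n,n]$ and estimators of information to $[1/n,n]$.

We call an estimator $T_n$ *sharp* if

$$T_n=\theta+\tilde I_{t,s}^{-1}\mathbb P_n\tilde\ell_{t,s}+o_*(n^{-3/4}).\tag{2.4}$$

We call a statistic $J_n$ *canonical* if, for some function $\kappa$,

$$J_n=\tilde I_{t,s}+(\mathbb P_n-P_{t,s})\kappa+o_*(n^{-1/2}),\tag{2.5}$$

$$\kappa+\ddot\ell_0\in\operatorname{lin}\{1,\nabla\ell_0\}.\tag{2.6}$$

The span is that of the constants and the coordinates of $\nabla\ell_0$. The role of $s$ is to make this span large enough. Adding further nuisance directions does not change the conclusions.

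**Theorem 2.1.** *Let $P_{t,s}$ be a least favourable surface and let $J_n$ be canonical. Then, uniformly over all confidence sets $C_n$,*

$$\mathrm P(\theta\in C_n\mid\mathbf X)\le\Gamma\big(\tfrac12\sqrt{nJ_n}\,|C_n|\big)+o_*(n^{-1/2}).\tag{2.7}$$

*If, moreover, $T_n$ is sharp, then*

$$\sup_{c\ge0}\big|\mathrm P(\sqrt n|T_n-\theta|\le c\mid\mathbf X)-\Gamma(c\sqrt{J_n})\big|=o_*(n^{-1/2}),\tag{2.8}$$

$$\mathrm E\big(n(T_n-\theta)^2\mid\mathbf X\big)=1/J_n+o_*(n^{-1/2}).\tag{2.9}$$

**Proof.** We first condition on $s$ as well as on the data, and afterwards integrate out $s$.

By Rosenthal's inequality, $(\mathbb P_n-P_{t,s})f=\tilde O(n^{-1/2})$ for any $f$ that is dominated by $H$ and is non-random given $(t,s)$. If $f$ is a derivative of $\ell_{t,s}$ of order at most 3, then replacing it by its value at the origin changes this expression by $\tilde O(n^{-3/4})$. Since $\tilde\ell_{t,s}/\tilde I_{t,s}$ is an influence function of $\theta$, we have $P_{t,s}\dot\ell_{t,s}\tilde\ell_{t,s}=\tilde I_{t,s}$. Hence, by (2.1),

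$$-P_{t,s}\ddot\ell_{t,s}=P_{t,s}\dot\ell_{t,s}^2=\tilde I_{t,s}+P_{t,s}(\dot\ell_{t,s}-\tilde\ell_{t,s})^2=\tilde I_{t,s}+\tilde O(n^{-1}).$$

Let $[-\tau_n,\tau_n]$ be the range of $t$. Consider the event on which

- $\mathbb P_nH$ is below a fixed large constant;
- $-\mathbb P_n\ddot\ell_{u,s}\in[\tilde I_0/2,2\tilde I_0]$ for all $|u|\le\tau_n$;
- $u\mapsto\mathbb P_n\dot\ell_{u,s}$ has a zero $\hat t$ with $|\hat t|\le2\tau_n/3$.

This event depends on $(s,\mathbf X)$ only. It has overwhelming probability, because $\{|t|\le\tau_n/2\}$ has. On it, put $j=-\mathbb P_n\ddot\ell_{\hat t,s}$, and elsewhere put $\hat t=0$ and $j=\tilde I_0$. Taylor expansions around $t$, together with (2.1), give

$$\hat t-t=\tilde I_{t,s}^{-1}\mathbb P_n\tilde\ell_{t,s}+\tilde O(n^{-1}),\tag{2.10}$$

$$j=\tilde I_{t,s}-(\mathbb P_n-P_{t,s})\big(\ddot\ell_0+\tilde I_0^{-1}(P_0\dddot\ell_0)\tilde\ell_0\big)+\tilde O(n^{-3/4}).\tag{2.11}$$

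On the same event, let $\pi$ be the density of $v=\sqrt n(t-\hat t)$ given $(s,\mathbf X)$, and put $\varepsilon=n^{-1/4}/\log n$. The support of $\pi$ contains $[-\log n,\log n]$. On the support, by (2.2),

$$\log\frac{\pi(v)}{\pi(0)}=-\tfrac12jv^2+a_1v+a_3v^3-\frac{v^2}{2\sqrt n(\log n)^4}+O\Big(\frac{v^4}n\Big),$$

where $|a_1|\le\varepsilon$ and $|a_3|\lesssim n^{-1/2}$. The left-hand side is also at most $-\tilde I_0v^2/4+\varepsilon|v|$, so the region $|v|>\log n$ is negligible to any polynomial order.

Put $\psi(v)=(a_1v+a_3v^3)1\{|v|\le\log n\}$. This function is odd, and $|\psi(v)|\le\min(2\varepsilon|v|,\frac12)$ for large $n$. Let $\phi_j$ be the $N(0,1/j)$ density. Expanding the exponential and normalizing, we find

$$\int(1+v^2)\,|\pi-\phi_j(1+\psi)|\,\mathrm dv\lesssim\varepsilon^2=o(n^{-1/2}).\tag{2.12}$$

The integral of $\phi_j(1+\psi)$ over $[-c,c]$ is $\Gamma(c\sqrt j)$. For any set $A$ of measure $2c$,

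$$\begin{aligned}\int_A\phi_j(1+\psi)-\Gamma(c\sqrt j)&=\int(1_A-1_{[-c,c]})\big(\phi_j-\phi_j(c)+\phi_j\psi\big)\\&\le\int\big(\phi_j|\psi|-|\phi_j-\phi_j(c)|\big)_+.\end{aligned}$$

The last integrand vanishes unless $|1-\phi_j(c)/\phi_j(v)|\le|\psi(v)|$. This inequality implies $\frac12j|v^2-c^2|\le4\varepsilon|v|$, and hence $\big||v|-c\big|\le8\varepsilon/j$. The integrand is $O(\varepsilon)$, so the integral is $O(\varepsilon^2)$. This proves (2.7) with $j$ in place of $J_n$, conditionally on $(s,\mathbf X)$.

Next write $\sqrt n(T_n-\theta)=D-v$, where $D=\sqrt n(T_n-\theta_0-\hat t)$ is a function of $(s,\mathbf X)$. Since $\phi_j$ is even and $\psi$ is odd, uniformly in $c$,

$$\Big|\int_{D-c}^{D+c}\phi_j(1+\psi)-\Gamma(c\sqrt j)\Big|+\Big|\int(v-D)^2\phi_j(1+\psi)-\frac1j\Big|\lesssim D^2+\varepsilon|D|.$$

If $T_n$ is sharp, then $D=o_*(n^{-1/4})$ by (2.10). With (2.12), this gives (2.8) and (2.9) with $j$ in place of $J_n$, again conditionally on $(s,\mathbf X)$.

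It remains to integrate out $s$. The functions $x\mapsto1/x$ and $x\mapsto\Gamma(c\sqrt x)$ have two bounded derivatives on $[\tilde I_0/2,2\tilde I_0]$, uniformly in $c$. Also $(j-J_n)^2=\tilde O(n^{-1})$. Expanding around $J_n$ and using (2.3), we see that it suffices to prove

$$\mathrm E(j-J_n\mid\mathbf X)=o_*(n^{-1/2}).\tag{2.13}$$

By (2.5), (2.6) and (2.11), there is a constant vector $\beta$ such that

$$j-J_n=\beta^{\mathrm T}\mathbb P_n\nabla\ell_{t,s}+o_*(n^{-1/2}).$$

Let $w$ be a coordinate of $(t,s)$, let $b$ be its scale factor in (2.2), and let $\pi_w$ be its density given $\mathbf X$. Integration by parts gives

$$n\,\mathrm E(\mathbb P_n\partial_w\ell_{t,s}\mid\mathbf X)=b^{-2}\mathrm E(w\mid\mathbf X)+\pi_w(b\log n)-\pi_w(-b\log n).$$

The first term on the right is at most $\log n/b\le\sqrt n/\log n$ in absolute value. The two boundary densities have expectation equal to the marginal density of $w$ at its end points, which is smaller than any power of $n$. This proves (2.13). □

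We now express the theorem in terms of coverage and risk. Fix $z>0$ with $\Gamma(z)=1-\alpha$. For an event $S$ determined by the data, put

$$\Delta(C_n,S)=\mathrm P(\theta\in C_n,\,S)-(1-\alpha)\mathrm P(S).$$

Call $C_n$ *conditionally exact* if $\sup_S|\Delta(C_n,S)|=o(n^{-1/2})$, and *conditionally valid* if $\inf_S\Delta(C_n,S)\ge-o(n^{-1/2})$. For a statistic $V_n$, let

$$\mathcal R(V_n)=n\,\mathrm E\big(n(T_n-\theta)^2-V_n\big)^2.$$

This is the criterion of Lindsay and Li (1997), averaged and multiplied by $n$.

**Corollary 2.2.** *On a least favourable surface, let $J_n$ be canonical and let $T_n$ be sharp. For a positive statistic $J_n'$, let $C_n'$ be the interval $T_n\pm z/\sqrt{nJ_n'}$.*

*(i) $C_n'$ is conditionally exact if and only if $\mathrm E(|J_n'-J_n|\wedge1)=o(n^{-1/2})$.*

*(ii) Every conditionally valid confidence set satisfies $\mathrm E\big(2z/\sqrt{nJ_n}-|C_n|\big)_+=o(n^{-1})$.*

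*(iii) Uniformly over all square-integrable statistics $V_n$,*

$$\mathcal R(V_n)-\mathcal R(1/J_n)=(1+o(1))\,n\,\mathrm E(V_n-1/J_n)^2+o(1).$$

*(iv) Suppose that $J_n'$ satisfies (2.5) with a function $\kappa'$ dominated by a multiple of $H$, and that $\sigma=\operatorname{sd}_{P_0}(\kappa'-\kappa)/\tilde I_0>0$. Then $\mathcal R(1/J_n')-\mathcal R(1/J_n)\to\sigma^2/\tilde I_0^2$. Furthermore, $\mathrm P(J_n'>J_n)\to\frac12$ and*

$$\mathrm P(\theta\in C_n'\mid J_n'>J_n)=1-\alpha-\sqrt{\frac2{\pi n}}\;z\phi(z)\,\sigma+o(n^{-1/2}).$$

**Proof.** Put $Q=\mathrm P(\theta\in C_n\mid\mathbf X)-(1-\alpha)$. Then $\sup_S\Delta=\mathrm EQ_+$ and $\inf_S\Delta=-\mathrm EQ_-$. For the interval $C_n'$, (2.8) gives

$$Q=\Gamma\big(z\sqrt{J_n/J_n'}\big)-\Gamma(z)+o_*(n^{-1/2}).\tag{2.14}$$

When $J_n\in[\tilde I_0/2,2\tilde I_0]$, the absolute value of the leading difference lies between two positive multiples of $|J_n'-J_n|\wedge1$. This gives (i).

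Assertion (ii) follows from (2.7), since $\Gamma(z)-\Gamma(x)\ge2\phi(z)(z-x)$ for $0\le x\le z$.

Let $\mu$ be the left-hand side of (2.9). The difference in (iii) equals

$$n\mathrm E(V_n-1/J_n)^2+2n\mathrm E(V_n-1/J_n)(1/J_n-\mu).$$

Here $n\mathrm E(1/J_n-\mu)^2\to0$ by (2.3), and the Cauchy–Schwarz inequality gives (iii).

In (iv), $\sqrt n(J_n'-J_n)/\tilde I_0$ converges in law to $N(0,\sigma^2)$, with convergence of moments. Insert this in (iii) and (2.14). □

Since a supremum is at least an average, these statements have ordinary frequentist consequences. No sequence of events makes the interval based on $J_n$ undercover by a fixed multiple of $n^{-1/2}$ throughout the neighbourhood, in the sense of $\Delta$. A predictor that differs from $1/J_n$ at order $n^{-1/2}$ in root mean square has larger risk somewhere in the neighbourhood.

The constant $\sigma$ has a geometric lower bound. Let $\mathcal T\subset L_2(P_0)$ be the closed span of the constants and all scores of the model, and define

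$$\gamma_e=\frac{\operatorname{dist}(\ddot\ell_0,\mathcal T)}{\tilde I_0},\qquad\gamma_m=\frac{\operatorname{dist}(\ddot\ell_0+\tilde\ell_0^2,\mathcal T)}{\tilde I_0}.$$

These are semi-parametric versions of the exponential curvature of Efron (1975) and of the mixture curvature (see Amari 1985). By (2.6), they apply as follows to competitors that have an expansion as in (iv).

- An efficient estimator of the information has $\kappa'\in\mathcal T$, so $\sigma\ge\gamma_e$.
- An average of squared scores with $\kappa'-\tilde\ell_0^2\in\mathcal T$ has $\sigma\ge\gamma_m$.
- The corresponding sandwich $J_n^2/J_n'$ has influence function $2\kappa-\kappa'$, and hence the same $\sigma$.

The averaging in (2.2) cannot be dropped, nor confined to a range $O(n^{-1/4})$. In the $N(\theta,1)$ model, use the residuals to construct an event $S$ that has probability $\chi(n^{1/4}\bar X)$ given $\bar X$, for a smooth $\chi$ with bounded derivatives. At $\theta=\tau n^{-1/4}$, a Taylor expansion shows that the exact interval $C_n$ satisfies

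$$P_\theta(\theta\in C_n,\,S)-(1-\alpha)P_\theta(S)=-n^{-1/2}z\phi(z)\chi''(\tau)+o(n^{-1/2}).$$

We may take $\chi''>0$ on any given bounded interval.

The exponent in (2.4) is also necessary. For $c$ bounded away from 0 and $\infty$, shifting $[-c,c]$ by $D$ lowers its $\phi_j$-mass by at least a multiple of $D^2\wedge1$. It changes the integral of $\phi_j\psi$ by $O(\varepsilon(|D|\wedge1))$. Thus, if $T_n\pm z/\sqrt{nJ_n}$ has $\mathrm P$-coverage $1-\alpha+o(n^{-1/2})$, the proof shows that the remainder in (2.4) is $o(n^{-3/4})$ in probability.

## 3. The curvature of the profile likelihood

The next theorem applies when the profile likelihood has, up to $o(n^{-1/2})$, the second derivative of a least favourable curve. That curve need not be the one in (2.1). As before, $\theta=\theta_0+t$ is the true value.

Assume that, with overwhelming probability, $u\mapsto\mathbb M_n(\theta+u)$ has an absolutely continuous derivative on $|u|\le2n^{-1/3}$, and that

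$$\mathbb M_n'(\theta)=\mathbb P_n\tilde\ell_{t,s}+R_n,\qquad R_n=o_*(n^{-1/2}),\tag{3.1}$$

$$\operatorname*{ess\,sup}_{|u|\le2n^{-1/3}}\big|\mathbb M_n''(\theta+u)-\mathbb P_nb_{t,s}-c_{t,s}u\big|=o_*(n^{-1/2}).\tag{3.2}$$

Here the $c_{t,s}$ are numbers and the $b_{t,s}$ are functions. We require $|c_{t,s}-c_0|\lesssim|t|+\|s\|$ and $|b_{t,s}-b_0|\lesssim(|t|+\|s\|)H$, and also

$$P_{t,s}b_{t,s}=-\tilde I_{t,s},\qquad b_0-\ddot\ell_0\in\operatorname{lin}\{1,\nabla\ell_0\}.\tag{3.3}$$

**Theorem 3.1.** *Suppose that these conditions hold on a least favourable surface. Suppose also that $\mathbb M_n$ is concave, or else that $|\hat\theta-\theta|\le n^{-1/3}$ with overwhelming probability. Then $\hat J_n(h_n)$ is canonical for any, possibly random, steps $0<h_n\le n^{-1/3}$, with $\kappa=-b_0-c_0\tilde\ell_0/\tilde I_0$. If $R_n=o_*(n^{-3/4})$, then $\hat\theta$ is sharp.*

**Proof.** We have $\mathbb M_n'(\theta)=\tilde O(n^{-1/2})$ and $\mathbb M_n''(\theta+u)=-\tilde I_{t,s}+\tilde O(n^{-1/2})+O(|u|)$. Thus $\mathbb M_n'$ has a single zero in the interval considered, and under either hypothesis this zero is $\hat\theta$. Integrating $\mathbb M_n''$ gives

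$$\hat\theta-\theta=\tilde I_{t,s}^{-1}(\mathbb P_n\tilde\ell_{t,s}+R_n)+\tilde O(n^{-1}),$$

which proves the last assertion. Next, by (3.2), uniformly in $0<h\le n^{-1/3}$,

$$\hat J_n(h)=-\int_{-h}^h\frac{h-|u|}{h^2}\,\mathbb M_n''(\hat\theta+u)\,\mathrm du=-\mathbb P_nb_{t,s}-c_{t,s}(\hat\theta-\theta)+o_*(n^{-1/2}).$$

By (3.3) the right-hand side is

$$\tilde I_{t,s}-(\mathbb P_n-P_{t,s})\big(b_{t,s}+c_{t,s}\tilde\ell_{t,s}/\tilde I_{t,s}\big)+o_*(n^{-1/2}).$$

Replacing the function in brackets by its value at the origin costs $\tilde O(n^{-3/4})$. □

The same calculation shows that the one-sided difference $-2(\mathbb M_n(\hat\theta+h)-\mathbb M_n(\hat\theta))/h^2$ has the additional term $-c_{t,s}h/3$. At the customary step $h\asymp n^{-1/2}$, the symmetry in (1.1) is therefore needed unless $c_0=0$.

In the examples, $\theta_0$ is an interior point of an interval of parameter values. All bounds hold uniformly in $(t,s)$ near the origin. We drop these subscripts from quantities evaluated at $P_{t,s}$.

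## 4. Cox's regression model for right-censored data

Given a bounded real covariate $Z$, the survival time has cumulative hazard $\mathrm e^{\theta Z}\Lambda$ and is independent of the censoring time. We observe $X=(Y,\delta,Z)$, where $Y$ is the smaller of the two times and $\delta$ indicates a failure. Assume that $Y\le\tau$, that $P_0(Y=\tau)>0$, that $\Lambda_0$ is continuous and finite on $[0,\tau]$, and that $\tilde I_0>0$. The profile likelihood is Cox's partial likelihood, up to a constant.

Let $N(y)=\delta1\{Y\le y\}$, and let $M(y)=N(y)-\mathrm e^{\theta Z}\Lambda(y\wedge Y)$ be its martingale. Let $m(y)$ and $q(y)$ be the mean and variance of $Z$ under $P_{t,s}$ weighted by $\mathrm e^{\theta Z}1\{Y\ge y\}$, and put $U(y)=Z-m(y)$. The efficient score is $\int U\,\mathrm dM$; see Andersen *et al.* (1993).

Let $m_1$ be the derivative of $m$ at $t=0$ along the path that multiplies the true hazard by $\exp(tU_0)$. We define $P_{t,s}$ by multiplying the true hazard by

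$$\exp\big\{tU_0-\tfrac12t^2m_1+s(m_1-q_0)\big\},\tag{4.1}$$

leaving the censoring and covariate distributions unchanged.

**Theorem 4.1.** *Under these assumptions, (4.1) is a least favourable surface, $\hat J_n(h_n)$ is canonical for all $0<h_n\le n^{-1/3}$, and $\hat\theta$ is sharp.*

**Proof.** The functions in (4.1) are bounded, so $H$ can be taken constant. The weighted moments of $Z$ are smooth in $(t,s)$, uniformly in $y$, since their denominators are bounded away from zero. In particular $m=m_0+tm_1+O(t^2+|s|)$. As $\dot\ell=\int(U_0-tm_1)\,\mathrm dM$, this gives (2.1). Furthermore,

$$\ddot\ell_0=-\int_0^YU_0^2\,\mathrm e^{\theta_0Z}\,\mathrm d\Lambda_0-\int m_1\,\mathrm dM_0.$$

The score for $s$ at the origin is $\int(m_1-q_0)\,\mathrm dM_0$. Hence (3.3) holds for

$$b=-\int_0^YU^2\,\mathrm e^{\theta Z}\,\mathrm d\Lambda-\int q\,\mathrm dM.$$

Let $\hat m$ and $\hat q$ be the sample versions of $m$ and $q$ at the true $\theta$. Put $S(y)=\mathbb P_n\mathrm e^{\theta Z}1\{Y\ge y\}$ and $\bar M=\mathbb P_nM$. We have

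$$\mathbb M_n'(\theta)=\mathbb P_n\tilde\ell-\int(\hat m-m)\,\mathrm d\bar M.$$

Also $\mathbb M_n''(\theta)=-\int\hat q\,(S\,\mathrm d\Lambda+\mathrm d\bar M)$, and $\hat qS=\mathbb P_nU^2\mathrm e^{\theta Z}1\{Y\ge y\}-(\hat m-m)^2S$. Therefore

$$\mathbb M_n''(\theta)=\mathbb P_nb+\int(\hat m-m)^2S\,\mathrm d\Lambda-\int(\hat q-q)\,\mathrm d\bar M.$$

The weighted sample moments are within $\tilde O(n^{-1/2})$ of their population values, uniformly in $y$, because the functions involved form bounded Vapnik–Chervonenkis classes. Truncate the predictable integrands $\hat m-m$ and $\hat q-q$ at $\pm n^{\epsilon-1/2}$. The two martingale integrals then have quadratic variation at most $n^{2\epsilon-2}$. By the Burkholder–Davis–Gundy inequality, both are $\tilde O(n^{-1})$.

Finally, $-\mathbb M_n'''(\theta)$ is the integral of the weighted third central sample moment with respect to $\mathbb P_nN$. Thus $\mathbb M_n'''(\theta)$ is within $\tilde O(n^{-1/2})$ of its population version $c_{t,s}$. The fourth derivative is bounded and $\mathbb M_n$ is concave. Theorem 3.1 applies with $R_n=\tilde O(n^{-1})$. □

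## 5. Semi-parametric penalized binary regression

Let $X=(\delta,Y,Z)$, where $\delta$ is a 0–1 variable with

$$P(\delta=1\mid Y,Z)=F(f),\qquad f=\theta Z+\eta(Y).$$

The link $F$ is either the logistic distribution function or $F(x)=1-\exp(-\mathrm e^x)$. We make the following assumption, for an integer $k\ge1$.

**(A$_k$)** The variable $Y$ takes values in $[0,1]$ and has a density that is bounded away from zero. The covariate $Z$ is real and bounded, with $P_0\operatorname{var}(Z\mid Y)>0$. The function $\eta_0$, and the density of $Z$ given $Y=y$ relative to some finite measure, are bounded and have $k$ uniformly bounded derivatives in $y$.

Write $\rho(x)=\delta\log F(x)+(1-\delta)\log(1-F(x))$, so that $\rho''<0$. Derivatives of $\rho$ without an argument are evaluated at the true $f$. With expectations taken under the corresponding distribution, define

$$m(Y)=\frac{E(\rho''Z\mid Y)}{E(\rho''\mid Y)},\qquad U=Z-m(Y),\qquad q(Y)=\frac{E(\rho'''U^2\mid Y)}{E(\rho''\mid Y)}.$$

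The efficient score is $\rho'U$. The variables

$$\xi_0=\rho',\qquad\xi_1=\rho''U,\qquad\xi_2=\rho'''U^2-\rho''q$$

are bounded and have mean zero given $Y$.

Let $m_1$ be the derivative of $m$ at $t=0$ along $f_0+tU_0$. We keep the law of $(Y,Z)$ fixed and put

$$f_{t,s}=f_0+tU_0-\tfrac12t^2m_1+s(m_1-q_0).\tag{5.1}$$

Then $\dot\ell=\rho'(U_0-tm_1)$ and $m=m_0+tm_1+O(t^2+|s|)$, so (5.1) is a least favourable surface with constant $H$. By (A$_k$), the functions $\eta$, $m$ and $q$ have $k$ uniformly bounded derivatives along it. Since $\ddot\ell_0=\rho''U_0^2-\rho'm_1$, the requirements on $b$ and $c$ in Section 3 hold for

$$b=\rho''U^2-\rho'q,\qquad c=P_{t,s}\xi_2Z.$$

The following lemma serves both this section and the next.

**Lemma 5.1.** *Let $r_n=o(n^{-1/2})$. Suppose that the following holds with overwhelming probability. The map $u\mapsto\mathbb M_n'(\theta+u)$ is absolutely continuous on $|u|\le2n^{-1/3}$. For each such $u$ there is a function $e(Y)$, bounded by a fixed constant, such that, with $\hat f=f+uZ+e$, the quantities*

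$$\begin{gathered}\mathbb P_ne^2,\quad\mathbb P_n\xi_1e,\quad\mathbb P_n\xi_2e,\quad\mathbb P_n\rho'(\hat f)m,\quad\mathbb P_n\rho'(\hat f)q,\\\mathbb M_n'(\theta+u)-\mathbb P_n\rho'(\hat f)Z,\qquad\mathbb M_n''(\theta+u)-\mathbb P_n\rho''(\hat f)U^2\end{gathered}\tag{5.2}$$

*are uniformly $O(r_n+u^2)$, the last for almost every $u$. Then (3.1) and (3.2) hold, with $|R_n|\lesssim r_n$ with overwhelming probability.*

**Proof.** At $u=0$, up to terms $O(r_n)$,

$$\mathbb M_n'(\theta)=\mathbb P_n\rho'(\hat f)U=\mathbb P_n\rho'U+\mathbb P_n\xi_1e=\mathbb P_n\tilde\ell.$$

Similarly, up to terms $O(r_n+u^2)$,

$$\mathbb M_n''(\theta+u)=\mathbb P_n\big(\rho''(\hat f)U^2-\rho'(\hat f)q\big)=\mathbb P_nb+\mathbb P_n\xi_2(uZ+e)=\mathbb P_nb+u\,\mathbb P_n\xi_2Z.$$

Finally, $\mathbb P_n\xi_2Z=c+\tilde O(n^{-1/2})$. □

Following Mammen and van de Geer (1997), let $|\eta|_k^2=\int_0^1(\eta^{(k)})^2$ and take

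$$\mathbb M_n(\theta)=\sup_\eta\big\{\mathbb P_n\rho(\theta Z+\eta(Y))-\lambda^2|\eta|_k^2\big\}.$$

The smoothing parameter may depend on the data, but not on $\theta$. We assume that $\lambda_n\le\lambda\le\bar\lambda_n$, where $\lambda_n$ is a positive multiple of $n^{-k/(2k+1)}$ and $\bar\lambda_n=o(n^{-1/4})$. This is the range used by Murphy and van der Vaart (1999), with non-random end points.

**Theorem 5.2.** *Under (A$_k$) and this condition on $\lambda$, the statistic $\hat J_n(h_n)$ is canonical on (5.1) for all $0<h_n\le n^{-1/3}$. If $k\ge2$ and $\bar\lambda_n=o(n^{-3/8})$, then $\hat\theta$ is sharp.*

**Proof.** Put $\|a\|_\lambda^2=P_0a^2(Y)+\lambda^2|a|_k^2$. The Sobolev inequality on intervals of length $\lambda^{1/k}$ gives $\|a\|_\infty\lesssim\lambda^{-1/(2k)}\|a\|_\lambda$. In the Hilbert space with norm $\|\cdot\|_{\lambda_n}$, the evaluation functionals $K_y$ therefore have norm $O(n^{1/(4k+2)})$.

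An average of $n$ independent centred Hilbert space variables of norm at most $B$ has norm exceeding $x$ with probability at most $2\exp(-nx^2/(2B^2))$ (Pinelis 1994). Apply this to $\xi_iK_Y$, and to the centred operators $K_Y\otimes K_Y$ in the Hilbert–Schmidt norm. Since $\|\cdot\|_{\lambda_n}\le\|\cdot\|_\lambda$, we obtain, with overwhelming probability and for all $a$,

$$|\mathbb P_n\xi_ia|\le n^{1/50}\lambda_n\|a\|_\lambda\quad(i=0,1,2),\qquad|(\mathbb P_n-P_0)a^2|\le\tfrac12\|a\|_\lambda^2.\tag{5.3}$$

Fix $|u|\le2n^{-1/3}$ and put $\nu=\lambda+n^{1/50}\lambda_n+|u|$. Note that $\lambda^{-1/(2k)}\nu\to0$. If $\|e\|_\infty\le1$, then replacing $\eta$ by $\eta+e$ changes the penalized criterion at $\theta+u$ by at most

$$\mathbb P_n\rho'(f+uZ)e-C^{-1}\mathbb P_ne^2+2\lambda^2|\eta|_k|e|_k-\lambda^2|e|_k^2\le C'\nu\|e\|_\lambda-\|e\|_\lambda^2/C',$$

for suitable constants $C$ and $C'$. This is negative when $\|e\|_\lambda$ is a large fixed multiple of $\nu$, and on that sphere $\|e\|_\infty\to0$. By concavity the maximizer $\eta+e$ exists, with $\|e\|_\lambda\lesssim\nu$ and $\|e\|_\infty\le1$.

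By (5.3), the first three quantities in (5.2) are $O(\nu^2)$. The stationarity equation is

$$\mathbb P_n\rho'(\hat f)a=2\lambda^2\int(\eta+e)^{(k)}a^{(k)}.$$

With $a=m$ and $a=q$ it gives the same bound for the next two quantities.

By (5.3), the Hessian of the criterion in $\eta$ is continuously invertible. The implicit function theorem shows that $\mathbb M_n$ is smooth, that $\mathbb M_n'(\theta+u)=\mathbb P_n\rho'(\hat f)Z$, and that

$$\mathbb M_n''(\theta+u)=\max_a\big\{\mathbb P_n\rho''(\hat f)(Z+a)^2-2\lambda^2|a|_k^2\big\}.$$

After substituting $a-m$ for $a$, we see that the last quantity in (5.2) equals

$$\max_a\big\{2\mathbb P_n\rho''(\hat f)Ua+\mathbb P_n\rho''(\hat f)a^2-2\lambda^2|a-m|_k^2\big\}.$$

The choice $a=0$ bounds this below by $-2\lambda^2|m|_k^2$. Since $\rho''(\hat f)U=\xi_1+O(|u|+|e|)$, (5.3) bounds the expression in braces above by $C\nu\|a\|_\lambda-\|a\|_\lambda^2/C$. Hence the maximum is $O(\nu^2)$.

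Lemma 5.1 now applies with $r_n=\bar\lambda_n^2+n^{1/25}\lambda_n^2$. This is $o(n^{-1/2})$ in general, and $o(n^{-3/4})$ under the additional conditions. As $\mathbb M_n$ is concave, Theorem 3.1 completes the proof. □

The curvatures are explicit in this model. With $L=\operatorname{logit}F$, we have $\rho''=\rho'L''/L'-F'L'$ and $\rho''+\rho'^2=\rho'F''/F'$. If the law of $(Y,Z)$ is unspecified, then $\tilde I_0\gamma_e$ and $\tilde I_0\gamma_m$ are the distances in $L_2(\rho'^2\,\mathrm dP_0)$ from

$$\frac{L''}{L'}(f_0)\,U_0^2\qquad\text{and}\qquad\frac{F''}{F'}(f_0)\,U_0^2,$$

respectively, to the functions $\beta Z+a(Y)$. Thus $\gamma_e=0$ for the logistic link. In the model of the next section both curvatures are positive if, for instance, $\theta_0=0$ and $Z$ takes at least three values given $Y$.

## 6. Cox's regression model for current status data

Here $Y$ is an examination time and $\delta$ indicates whether failure has occurred by then. This is the model of Section 5 with $F(x)=1-\exp(-\mathrm e^x)$ and $\eta=\log\Lambda$. There is no penalty. Instead, $\mathbb M_n$ is the supremum over all non-decreasing $\Lambda$ with values in a given interval $[0,\bar\Lambda]$. The resulting estimator of $\Lambda$ is a step function and converges at rate $n^{-1/3}$ (Huang 1996).

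We assume (A$_1$), that $\eta_0'$ is bounded away from zero, and that $\Lambda_0(1)<\bar\Lambda$. The surface (5.1) then lies in the model near the origin.

**Theorem 6.1.** *Under these assumptions, $\hat J_n(h_n)$ is canonical on (5.1) for all $0<h_n\le n^{-1/3}$.*

Thus the bound (2.7) holds with the curvature of the unsmoothed profile likelihood. Under (A$_2$) it is attained by centring the interval at a sharp estimator from Theorem 5.2. For the unsmoothed $\hat\theta$, the proof gives only $R_n=\tilde O(n^{-2/3})$, which falls short of (2.4).

We need a bound on the number of steps of the estimator, uniformly in $\theta$. For isotonic least squares, its expected order $n^{1/3}$ is known from Meyer and Woodroofe (2000). We use the following standard estimate for random walks.

**Lemma 6.2.** *Let $\zeta_1,\zeta_2,\ldots$ be independent and centred, with $|\zeta_r|\le B$ and $\operatorname{var}\zeta_r\ge v>0$. For $\omega\ge0$, the probability that $S_r=\sum_{i\le r}(\zeta_i+\omega)$ is non-negative for all $r\le l$ is at most $C(\omega+l^{-1/2})$, where $C$ depends only on $B$ and $v$.*

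**Proof.** By monotonicity we may assume that $\omega\ge l^{-1/2}$, and we may also assume that $\omega$ is small. Put $A=v/(8\omega)$, and let $\tau$ be the smaller of $l$ and the exit time of $S_r$ from $[0,A]$.

Let $g(x)=(x+B)-(x+B)^2/(4A)$. Up to time $\tau$ we have $g(S_r)\ge(S_r+B)/2\ge0$. Before $\tau$, the conditional mean increment of $g(S_r)$ is at most $\omega-v/(4A)=-\omega$. Optional stopping gives

$$B\ge\tfrac12A\,P(S_\tau>A)+\omega l\,P(\tau=l).$$

Both probabilities are therefore $O(\omega)$. □

**Proof of Theorem 6.1.** Order the observations so that $Y_1<\cdots<Y_n$. Given the $Y_i$ they are independent. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, with overwhelming probability,

$$\Big|\sum_{r\in I}\xi(X_r)\Big|\le\sqrt{|I|}\,\log n,\qquad Y_j-Y_i\lesssim\frac{j-i}n+n^{-1/3},\tag{6.1}$$

for $\xi=\xi_0,\xi_1,\xi_2$, all intervals $I$ of indices and all $i<j$. We work on this event. Put

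$$N_i=\min(i,\,n+1-i,\,\lceil n^{2/3}\rceil),\qquad\omega_i=N_i^{-1/2}\log n,$$

and note that $\|\omega\|^2=\sum_i\omega_i^2=\tilde O(n^{1/3})$.

For $|u|\le2n^{-1/3}$, let $\hat\eta$ be the maximizer at $\theta+u$, and write $\hat f_r=(\theta+u)Z_r+\hat\eta(Y_r)$. A *block* is a maximal interval of indices on which $\hat\eta$ is constant.

*Derivatives of the profile likelihood.* Observations that precede the first $\delta=1$ have $\hat\eta=-\infty$ for every $u$ and contribute nothing. On the others $\hat\eta$ is finite, unique and continuous in $u$.

On a block, $\hat\eta$ either equals $\log\bar\Lambda$ or solves the equation $\sum\rho_r'(\hat f_r)=0$ for that block. The solution of this equation is analytic in $u$, with derivative $-\bar Z$. Here a bar denotes the block average with weights $W_r=-\rho_r''(\hat f_r)$. There are finitely many partitions into blocks, so $\hat\eta$ is piecewise analytic in $u$. Consequently $n\mathbb M_n'(\theta+u)=\sum_r\rho_r'(\hat f_r)Z_r$ is absolutely continuous and, except at finitely many $u$,

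$$n\mathbb M_n''(\theta+u)=-\sum_B\sum_{r\in B}W_r(Z_r-\bar Z)^2.\tag{6.2}$$

On a block at the upper bound, $\bar Z$ is read as zero.

*A pointwise bound.* Set $\hat\eta(Y_0)=-\infty$ and $\hat\eta(Y_{n+1})=\log\bar\Lambda$. If $\hat\eta(Y_i)<\hat\eta(Y_{i+1})$, then we may slightly lower $\hat\eta$ on any interval starting at $i+1$, or raise it on any interval ending at $i$. Hence, for all admissible $l$,

$$\sum_{r=i+1}^{i+l}\rho_r'(\hat f_r)\ge0,\qquad\sum_{r=i-l+1}^{i}\rho_r'(\hat f_r)\le0.\tag{6.3}$$

We claim that, for a sufficiently small constant $c_1$,

$$|\hat\eta(Y_i)-\eta(Y_i)|\lesssim\omega_i\qquad\text{whenever }\omega_i\le c_1.\tag{6.4}$$

Let $j=i+N_i-1$ and $a=\eta(Y_j)+C_1\omega_i$, where $C_1c_1\le1$. Suppose that $\hat\eta(Y_i)>a$. Let $I$ run from the first index at which $\hat\eta$ exceeds $a$ up to $j$, so that $|I|\ge N_i$. Since $|u|=o(\omega_i)$, we have $\hat f_r\ge f_r+C_1\omega_i/2$ on $I$. Because $\rho'$ is decreasing and $\rho''$ is bounded away from zero on compacta, (6.1) gives, for a fixed $c_2>0$,

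$$\sum_{r\in I}\rho_r'(\hat f_r)\le\sqrt{|I|}\,\log n-c_2C_1\omega_i|I|.$$

This is negative if $C_1>1/c_2$, which contradicts (6.3). As $\eta(Y_j)-\eta(Y_i)\lesssim n^{-1/3}$, the upper bound in (6.4) follows. The lower bound is symmetric, with $j=i-N_i+1$.

*Sums over blocks.* Discard the blocks all of whose indices have $\omega_i>c_1$. They contain $O(\log^2n)$ observations. Since $\rho'$ and $\rho''$ are bounded on $(-\infty,x]$ for every $x$, these blocks contribute $O(\log^2n)$ to $n\mathbb M_n'$ and $n\mathbb M_n''$. In Lemma 5.1 we take $e=0$ on them, and $e=\hat\eta-\eta$ elsewhere.

On a retained block $B$, the value of $\hat\eta$ is finite and below $\log\bar\Lambda$, by (6.4) with $c_1$ small. Thus $\sum_B\rho_r'(\hat f_r)=0$. The $Y$-values in $B$ span a length $O(n^{-1/3}\log n)$. For the indices with $N_i=\lceil n^{2/3}\rceil$, this follows from (6.4) and the lower bound on $\eta'$. The remaining indices at either end of the sample span a length $O(n^{-1/3})$, by (6.1).

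Put $\omega_B=\min_{i\in B}\omega_i$. It follows that $e$, $m-\bar m$ and $q-\bar q$ have supremum norm and total variation $O(\omega_B)$ on $B$, and that the weights $W_r$ are bounded away from 0 and $\infty$. If $g$ is one of these three functions, summation by parts and (6.1) give

$$\Big|\sum_{r\in B}\xi(X_r)g(Y_r)\Big|\lesssim\omega_B\sqrt{|B|}\,\log n\le\log^2n+|B|\omega_B^2=:\Omega_B\tag{6.5}$$

for $\xi=\xi_0,\xi_1,\xi_2$.

This bounds the block sums of $e^2$, $\xi_1e$ and $\xi_2e$ by a multiple of $\Omega_B$. By the block equation,

$$\sum_B\rho'(\hat f)m=\sum_B\rho'(\hat f)(m-\bar m)=\sum_B\xi_0(m-\bar m)+O(|B|\omega_B^2)=O(\Omega_B),$$

and likewise for $q$. For the second derivative (6.2) we use the identity

$$\sum_BW(Z-\bar Z)^2-\sum_BWU^2=-\frac{(\sum_BWU)^2}{\sum_BW}+2\sum_BWU(m-\bar m)+\sum_BW(m-\bar m)^2.$$

Since $WU=-\xi_1+O(\omega_B)$, each term on the right is $O(\Omega_B)$, by (6.1) and (6.5).

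Now $\sum_B|B|\omega_B^2\le\|\omega\|^2$. Hence all quantities in (5.2) are

$$O\big(n^{-1}(K\log^2n+\|\omega\|^2)\big),\tag{6.6}$$

where $K$ is the largest number of blocks for $|u|\le2n^{-1/3}$.

*The number of blocks.* Suppose that, for some $u$, a block ends at an index $i$ with $\omega_i\le c_1$. By monotonicity, (6.1) and (6.4), we have $\hat f_r\ge f_r-C\omega_i$ for $i<r<i+N_i$, and $\hat f_r\le f_r+C\omega_i$ for $i-N_i<r\le i$. Thus (6.3) implies, for a constant $C_2$,

$$\sum_{r=i+1}^{i+l}\big(\xi_0(X_r)+C_2\omega_i\big)\ge0,\qquad\sum_{r=i-l+1}^{i}\big(\xi_0(X_r)-C_2\omega_i\big)\le0,\qquad1\le l<N_i.\tag{6.7}$$

This condition does not involve $u$. Let $K^*$ be the number of indices with $\omega_i\le c_1$ that satisfy it. Then $K\le K^*+O(\log^2n)$ on the event (6.1).

We bound the moments of $K^*$, no longer restricting to that event. Given the $Y_r$, the variables $\xi_0(X_r)$ satisfy the conditions of Lemma 6.2. Fix $i_1<\cdots<i_p$. Split each gap between consecutive indices into two halves, and use each half only for the condition (6.7) at the adjacent index. The resulting events are independent. By Lemma 6.2, all $p$ indices satisfy (6.7) with probability at most

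$$C_p\,\omega_{i_1}\omega_{i_p}\prod_{l=1}^{p-1}A_{i_li_{l+1}},\qquad A_{ij}=\big(\omega_i+(j-i)^{-1/2}\big)\big(\omega_j+(j-i)^{-1/2}\big)\quad(i<j).$$

Put $A_{ij}=0$ for $i\ge j$. Multiplying out, we write the matrix $A$ as a sum of four non-negative matrices. The first has operator norm at most $\|\omega\|^2$. The two mixed terms have Hilbert–Schmidt norm $O(\|\omega\|\sqrt{\log n})$. The last has row and column sums $O(\log n)$. Thus $\|A\|\lesssim\|\omega\|^2$, and

$$\mathrm E\binom{K^*}{p}\le C_p\,\omega^{\mathrm T}A^{p-1}\omega\le C_p'\,\|\omega\|^{2p}$$

for every $p$. Markov's inequality gives $K=\tilde O(n^{1/3})$.

By (6.6), Lemma 5.1 applies with $r_n=n^{\epsilon-2/3}$ for every small $\epsilon>0$. The log-likelihood is jointly concave in $(\theta,\eta)$, so $\mathbb M_n$ is concave. Theorem 3.1 completes the proof. □
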